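# ON PAIRING THE EIGENVALUES OF LARGE DIMENSIONAL WISHART AND MULTIVARIATE F MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the eigenvalues of two independent central Wishart matrices can be paired so that, asymptotically, the ratios of the pairs are the eigenvalues of the F matrix and every linear combination of the pairs gives the eigenvalues of the same combination of the matrices. Suppose that the ratios of dimension to degrees of freedom tend to $y>0$ in the numerator and to $z\in(0,1)$ in the denominator. Then such a pairing exists, with uniformly vanishing error, if and only if $y\le1$, and the limiting law of the pairs is explicit.

The problem for linear combinations is also solved for any fixed number of independent central F matrices with nondegenerate, compactly supported limiting spectra. Two can be matched exactly when both numerator ratios are at most 1. For three there is an explicit criterion, and the largest bound on the numerator ratios which guarantees it is $y_*\approx0.833$. Four can be matched only in the inverse Wishart limit, and five never. The method also expresses the free convolution of any two compactly supported laws as an integral of ordinary convolutions of Schwartz distributions.

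**Keywords and Phrases:** Free convolution, joint spectral distribution, large dimensional random matrices, Markov–Krein transform, multivariate F matrix, property L, Wishart matrix.

## 1. INTRODUCTION

Many procedures of multivariate analysis involve several random matrices at once. Tests for the equality of covariance matrices use a quotient of two Wishart matrices, while pooled estimates and estimates of variance components use linear combinations. If the matrices commuted, all these spectra could be read from one distribution in the plane, namely that of the joint eigenvalues. Since they do not commute, each spectrum is usually computed separately. So it is of interest to know whether a single distribution in the plane can still account for all of them when the dimension is large.

Let $S_1$ and $S_2$ be independent $p\times p$ central Wishart matrices with $m$ and $n$ degrees of freedom and covariance matrix $I_p$. Put $U=S_1/m$ and $V=S_2/n$. Suppose that $p/m\to y\in[0,\infty)$ and $p/n\to z\in[0,1)$ as $p\to\infty$, where $y+z>0$. The empirical distribution function (e.d.f.) of the eigenvalues of the F matrix $V^{-1/2}UV^{-1/2}$ tends to a law $F_{y,z}$ with density

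$$
\frac{(1-z)\sqrt{(x-a)(b-x)}}{2\pi x(y+zx)},\qquad a<x<b, \tag{1.1}
$$

and with mass $1-1/y$ at zero if $y>1$. Here $a,b=(1\mp h)^2/(1-z)^2$ and $h=\sqrt{y+z-yz}$. For this result see Wachter (1980), Yin, Bai and Krishnaiah (1983) and Silverstein (1985). We allow $V=I_p$ when $z=0$ and $U=I_p$ when $y=0$. Thus Wishart matrices, with the Marchenko–Pastur limit $F_{y,0}$, and inverse Wishart matrices are included.

Bai, Yin and Krishnaiah (1984) derived (1.1) by expressing its moments through a linear form in a two-dimensional random vector. Their vector is an auxiliary device, whose coordinates are not the eigenvalues of $U$ and $V$. It suggests, however, the following question. Let $A_1,\dots,A_d$ be independent F matrices of the above kind, with parameters $(y_i,z_i)$. Is there a random vector $\xi$ in $\mathbb R^d$ such that, for every $t\in\mathbb R^d$, the limiting spectral distribution of $\sum t_iA_i$ is the law of $\sum t_i\xi_i$? We call the law of such a vector a *joint spectral distribution* (j.s.d.).

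In a fixed dimension the corresponding property forces commutativity. Motzkin and Taussky (1952) proved that two Hermitian matrices commute if the eigenvalues of their linear combinations are linear in the coefficients ("property L"). A generalized function with the required projections always exists (Anderson (1969)), but for matrices it is positive only in the commuting case (Schwonnek and Werner (2018)). Heinävaara (2025) obtained a positive planar measure for every Hermitian pair by applying a smoothing transform to the test functions.

In the limit the matrices become free random variables. Arizmendi and Johnston (2023) described the logarithmic potential of a free convolution by an optimization over couplings. Heinävaara (2026) represented the difference between the classical and free laws of $t_1X_1+t_2X_2$ by fourth derivatives of a positive planar measure. Johnston and McSwiggen (2026) showed that a free convolution $\mu\boxplus\nu$ is the law of a sum in which one term has law $\mu$ and the other is dominated by $\nu$ in the convex order. These results do not give a coupling with the right marginals which serves for all $t$. Such a coupling is known for the semicircle law, where rotational symmetry is available: that law lifts to a rotationally invariant probability measure in dimensions up to four and no further (see Filev and O'Connor (2014)).

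In this paper we answer the question for F matrices. For $d=2$, a j.s.d. exists if and only if $y_1,y_2\le1$. For $d=3$, the additional condition is that an explicit hypergeometric function be nonnegative. This holds whenever all $y_i\le y_*\approx0.833$, and fails for three Wishart matrices with all $y_i>y_*$. For $d=4$, a j.s.d. exists if and only if all $y_i=0$, and for $d\ge5$ it never exists. Whenever it exists, the eigenvalues of the finite matrices can be matched by nonrandom permutations with uniformly vanishing error.

The moments are computed in Section 3. Section 4 treats two matrices, by means of a formula valid for any two compactly supported laws. Section 5 treats three or more matrices, and the matching is constructed in Section 6.

## 2. PRELIMINARIES

We use the basic facts on free random variables in Nica and Speicher (2006). Let $X_1,\dots,X_d$ be free self-adjoint variables, with respect to a trace $\operatorname{tr}$, having compactly supported laws $\mu_1,\dots,\mu_d$. Let $\nu_t$ be the law of $\sum t_iX_i$. A j.s.d. of $\mu_1,\dots,\mu_d$ is a probability measure on $\mathbb R^d$ whose image under $x\mapsto t\cdot x$ is $\nu_t$ for every $t$. It is unique if it exists, and then every subfamily also has one. The first lemma shows that this agrees with the definition in Section 1.

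**Lemma 2.1.** Let $\mu_i=F_{y_i,z_i}$. For each $t$, almost surely, the e.d.f. of $\sum t_iA_i$ tends to $\nu_t$, and the extreme eigenvalues tend to the ends of the support of $\nu_t$.

**Proof.** A family of matrices converges strongly if the normalized trace and the norm of every polynomial in it converge to those of the limit. By Fan, Sun and Wang (2021, Section 4.2), a GOE matrix and a strongly convergent nonrandom family almost surely converge strongly together, the limit of the former being free from that of the latter.

Apply this to a GOE matrix $Z$ and mutually orthogonal coordinate projections $\Pi_0,\Pi_1,\dots$, where $\Pi_0$ has rank $p$. The matrices $\Pi_0Z\Pi_jZ\Pi_0$ are multiples of independent Wishart matrices. Hence those $U_i,V_i$ with positive limiting ratio converge strongly together, and their limits are free by the usual asymptotic freeness of independent Wishart matrices. Those with ratio zero tend to $I_p$ in norm. Finally, $x^{-1/2}$ is a uniform limit of polynomials near the limiting spectrum of $V_i$. ∎

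Let $\mu$ be a probability measure on $[x_-,x_+]$, with Cauchy transform $G(x)=\int(x-s)^{-1}d\mu(s)$. Its R-transform is defined by $R(G)+1/G=x$ near infinity. For $0<u\le1$, the function $R(uw)$ is the R-transform of a probability measure $\mu_u$ on $[x_-,x_+]$, the free compression of $\mu$ (Nica and Speicher (2006), Lecture 14). For a large orthogonally invariant matrix with spectral distribution $\mu$, it describes a principal submatrix of relative order $u$. Put $K_u=u\mu_u$. The Cauchy transform $Y_u$ of $K_u$ satisfies

$$
R(Y_u)+u/Y_u=x \tag{2.1}
$$

near infinity. Define

$$
T_u(x)=1+\pi^{-1}\arg Y_u(x+i0)\in[0,1],\qquad \tau_u=T_u', \tag{2.2}
$$

where the derivative is a Schwartz distribution. It is supported in $[x_-,x_+]$ and has total mass 1.

When $\tau_1$ is a positive measure, $\mu$ is called its *Markov–Krein transform* (Kerov (1998)). Such laws are those of the means of Dirichlet processes whose parameter is a probability measure (Cifarelli and Regazzini (1990)). The first part of the next lemma is a form of the known differential equation for free compression; see Shlyakhtenko and Tao (2022).

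**Lemma 2.2.** For every polynomial $f$, we have $\frac{d}{du}K_u(f)=\tau_u(f)$. If $\tau_1\ge0$, then $\tau_u\ge0$ for all $u\in(0,1]$.

**Proof.** The imaginary part of $\log Y_u$ is bounded in the upper half plane, and the Poisson formula gives

$$
\log\frac{Y_u(x)}{u}=-\log(x-x_+)-\int_{x_-}^{x_+}\frac{T_u(s)}{x-s}\,ds .
$$

Hence the Cauchy transform of $\tau_u$ is $-Y_u'/Y_u$. Differentiating (2.1) in $u$ and in $x$ gives $\partial_uY_u=-Y_u'/Y_u$. Expansion at infinity proves the first assertion.

From (2.1) we also obtain

$$
-Y_u/Y_u'=x-R(Y_u)-Y_uR'(Y_u). \tag{2.3}
$$

By the subordination theorem of Belinschi and Bercovici (2004), $Y_u=G\circ\omega$ for an analytic self-map $\omega$ of the upper half plane with $\omega(i\eta)\to\infty$ as $\eta\to\infty$. Suppose that $\tau_1\ge0$. Then $\Theta=-G/G'$ is the reciprocal Cauchy transform of a probability measure, so $\operatorname{Im}\Theta(\omega)\ge\operatorname{Im}\omega$. Comparing (2.3) with its case $u=1$ at the point $\omega(x)$, we get

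$$
-\frac{Y_u'(x)}{Y_u(x)}=\frac1{x+\Theta(\omega(x))-\omega(x)} .
$$

This holds first for large imaginary $x$, and then in the whole upper half plane by analytic continuation. The right side has negative imaginary part. So $\tau_u\ge0$ by Stieltjes inversion. ∎

We next compute $K_u$ for $\mu=F_{y,z}$. For $x>0$, put $P=h\sqrt x$, $Q=\sqrt{y+zx}$ and

$$
\delta(x)=\frac{(1-z)x-1}{P+Q},\qquad \varepsilon(x)=\frac{y^2}{4PQ},\qquad c(x)=\frac{\sqrt{PQ}}{\pi xQ^2}. \tag{2.4}
$$

Note that $y\delta=P-Q$. Since $h^2\ge z$, we have $\delta'>0$; for $y=0$ this is seen directly from (2.4). Thus $\delta$ maps $(0,\infty)$ diffeomorphically onto $(-y^{-1/2},\infty)$. Also, let $\varphi(v,\varepsilon)=\sqrt{v(1-\varepsilon v)}$ for $v>0$ and $\varepsilon v<1$, and let $\varphi(v,\varepsilon)=0$ for $v\le0$.

**Lemma 2.3.** Let $\mu=F_{y,z}$ with $y\le1$. Then $K_u$ has the density $c(x)\varphi(u-\delta(x)^2,\varepsilon(x))$ on $(0,\infty)$. Moreover, where $|\delta|<1$,

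$$
\varepsilon(1-\delta^2)<\frac12,\qquad \varepsilon\le\frac{y}{4(1+\sqrt y\,\delta)}, \tag{2.5}
$$

with equality in the second relation if $z=0$.

**Proof.** The Cauchy transform of $F_{y,z}$ (see Bai and Silverstein (2010), Section 4.4) satisfies

$$
x(y+zx)G^2-\{y-1+(1+z)x\}G+1=0 .
$$

Equivalently,

$$
(1-z)R=1+wR(y+zR). \tag{2.6}
$$

Put $\gamma=1-z+uz$. Then $\gamma R(u\gamma w)$ satisfies (2.6) with parameters $(uy,uz/\gamma)$. So $\mu_u$ is a dilation of $F_{uy,uz/\gamma}$, and it has a density on $(0,\infty)$ because $uy\le1$. By (2.1) and (2.6),

$$
xQ^2Y_u^2-\{u(y+2zx)+(1-z)x-1\}Y_u+u\gamma=0 .
$$

With $v=u-\delta^2$, the discriminant of this quadratic is

$$
y^2u^2-2(P^2+Q^2)u+\delta^2(P+Q)^2=-4PQ\,v(1-\varepsilon v).
$$

Since $Q^2\ge y\ge y^2$, we have

$$
2\varepsilon(1-\delta^2)=1-\frac{P^2+Q^2-y^2}{2PQ}<1 .
$$

Stieltjes inversion now gives the density. The second relation in (2.5) follows from $Q\ge\sqrt y$ and $P=Q+y\delta\ge\sqrt y(1+\sqrt y\,\delta)$. ∎

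We write $(f\star g)(u)=\int_0^uf(r)g(u-r)\,dr$. For real $\alpha$, let $e_\alpha(r)=r^{\alpha-1}/\Gamma(\alpha)$ for $r>0$, and $e_\alpha(r)=0$ otherwise. Then $e_\alpha'=e_{\alpha-1}$ on $(0,\infty)$, and $e_\alpha\star e_\beta=e_{\alpha+\beta}$ for $\alpha,\beta>0$. The binomial series gives

$$
\varphi(r,s)=\Gamma(\tfrac32)\sum_{j\ge0}g_js^je_{j+3/2}(r),\qquad g_j=\frac{(-\frac12)_j(\frac32)_j}{j!}, \tag{2.7}
$$

where $(\alpha)_j$ is the rising factorial.

The last two lemmas are needed only for three matrices. They concern the Lauricella function

$$
H(s_1,s_2,s_3)=\sum_{j,k,l\ge0}\frac{g_jg_kg_l}{(\frac12)_{j+k+l}}\,s_1^js_2^ks_3^l, \tag{2.8}
$$

which converges for $|s_i|<1$ because $|g_j|\le j!$. Let $H_i=\partial H/\partial s_i$.

**Lemma 2.4.**

(a) $H_i<0$ on $[0,\frac12]^3$.

(b) If $0<s_2\le s_1\le0.3$ and $0\le s_3\le\frac12$, then $|H_1|/s_1\le|H_2|/s_2$.

(c) $H(s,s,s)$ has exactly one zero $s_*$ in $[0,\frac12]$, and $0.224<s_*<0.227$.

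**Proof.** For $j\ge1$, put $\alpha_j=-g_j/(j-1)!$. Then $\alpha_{j+1}/\alpha_j=1-3/\{4j(j+1)\}$. So the $\alpha_j$ are positive and decreasing, with $\alpha_1=\frac34$, $\alpha_2=\frac{15}{32}$ and $\alpha_3=\frac{105}{256}$. By differentiating (2.7),

$$
\psi_s(r):=\sum_{j\ge0}g_js^je_{j+1/2}(r)=\frac{1-2sr}{\sqrt{\pi r(1-sr)}}>0\qquad(0<r<1,\ 0\le s\le\tfrac12).
$$

(a) Since $1/(\frac12)_k=\sqrt\pi\,e_{k+1/2}(1)$, we have

$$
H_1=\sqrt\pi\sum_{j\ge1}jg_js_1^{j-1}\,(e_{j-1/2}\star\psi_{s_2}\star\psi_{s_3})(1)<0 .
$$

The other cases follow by symmetry.

(b) In the same way, $s_2H_1-s_1H_2=\sqrt\pi\,(L\star\psi_{s_3})(1)$, where

$$
L(r)=\sum_{j\ge1,\,k\ge0}jg_jg_k\,(s_1^{j-1}s_2^{k+1}-s_2^{j-1}s_1^{k+1})\,e_{j+k}(r).
$$

It suffices to show that $L\ge0$ on $(0,1)$. Put $M=0.3$ and $\Delta=s_1-s_2$.

Among the terms with $k=0$, the term $j=1$ equals $\frac34\Delta$ and the term $j=2$ vanishes. The sum of the others is at least

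$$
-\Delta\alpha_3\sum_{j\ge3}j(j-2)M^{j-1}=-\Delta\alpha_3\frac{M^2(3-M)}{(1-M)^3}\ge-0.291\Delta .
$$

For $k\ge1$, put $N=j+k-1$. Then $jg_jg_ke_{j+k}(r)=\alpha_j\alpha_kr^N/\binom Nj$, and the difference in parentheses is at least $-(N+3-2j)_+M^N\Delta$. Let

$$
\beta_N=\sum_{j=1}^N(N+3-2j)_+\Big/\binom Nj .
$$

We have $\beta_1=2$ and $\beta_2=\frac52$. For $N\ge3$ the term $j=N$ vanishes, so $\beta_N\le(N+2)^2/(4N)\le\frac34N$. Hence the sum of the terms with $k\ge1$ is at least

$$
-\Delta\Big\{2\alpha_1^2M+\alpha_1\alpha_2\Big(\tfrac52M^2+\tfrac34\sum_{N\ge3}NM^N\Big)\Big\}\ge-(0.338+0.114)\Delta .
$$

Since $0.291+0.338+0.114<\frac34$, the result follows.

(c) Direct multiplication gives

$$
H(s,s,s)=1-\tfrac92s+\tfrac38s^2-\tfrac{33}{80}s^3-\tfrac{459}{896}s^4+\sum_{N\ge5}h_Ns^N .
$$

In degree $N$ there are $\binom3\ell\binom{N-1}{\ell-1}$ terms of (2.8) with exactly $\ell$ nonzero indices. Each has a numerator of modulus at most $(\frac34)^\ell(N-\ell)!$. So $|h_N|\le4.2\,(N-1)!/(\frac12)_N<4$ for $N\ge5$, and the remainder has modulus less than $0.0032$ for $0\le s\le0.227$. The quartic exceeds $0.004$ at $s=0.224$ and is less than $-0.008$ at $s=0.227$. Uniqueness follows from (a). ∎

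We define

$$
y_*=4s_*(1-s_*/3). \tag{2.9}
$$

By Lemma 2.4(c), $0.829<y_*<0.84$. Further terms of the series give $s_*\approx0.2250$ and $y_*\approx0.833$.

**Lemma 2.5.** On the ball $\sum_{i=1}^3(1-r_i)^2\le y_*$, put

$$
q=\tfrac14\Big\{y_*-\sum(1-r_i)^2\Big\},\qquad s_i=q/r_i .
$$

Then $0\le s_i\le0.3$ and $H(s_1,s_2,s_3)\ge0$. At the point $r_1=r_2=r_3=\sqrt{1-y_*/3}$, all the $s_i$ equal $s_*$.

**Proof.** We have $4q\le2r_i-r_i^2-(1-y_*)\le2r_i(1-\sqrt{1-y_*})$, so $s_i\le0.3$. The last assertion follows from $\sqrt{1-y_*/3}=1-2s_*/3$.

On the boundary of the ball, $H=1$. Suppose that the minimum of $H$ is negative, so that it is attained at an interior point. Put $\Lambda=\sum|H_i|/r_i>0$. By Lemma 2.4(a), the equations for a critical point are

$$
q|H_i|=\tfrac12\Lambda r_i^2(1-r_i),\qquad i=1,2,3. \tag{2.10}
$$

So $r_i<1$. Dividing by $r_i$ and summing gives $q=\frac12\sum r_i(1-r_i)$, that is,

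$$
\sum(1-r_i^2)=y_* . \tag{2.11}
$$

Order the coordinates so that $r_1\le r_2\le r_3$. By (2.10), $|H_i|/s_i$ is proportional to $r_i^3(1-r_i)$. Lemma 2.4(b) and the symmetry of $H$ therefore give

$$
r_1^3(1-r_1)\le r_3^3(1-r_3). \tag{2.12}
$$

By (2.11),

$$
4r_3^3(1-r_3)\le2(1-r_3^2)\le y_*-1+r_1^2 .
$$

Combining this with (2.12), we obtain $r_1^2(1-2r_1)^2\ge1-y_*>0.16$. The left side is at most $9/64$ when $0\le r_1\le\frac34$. Hence $r_1>\frac34$.

Now $r^3(1-r)$ is strictly decreasing on $[\frac34,1]$, so (2.12) forces $r_1=r_2=r_3$. By (2.11), the common value is $\sqrt{1-y_*/3}$. At this point $H=0$, a contradiction. ∎

## 3. MOMENTS OF THE JOINT SPECTRAL DISTRIBUTION

In this section $\mu_1,\dots,\mu_d$ are arbitrary compactly supported probability measures, and $d\ge2$. A subscript $i$ marks the objects of Section 2 which belong to $\mu_i$.

Let $X_{1,u},\dots,X_{d,u}$ be free, with laws $\mu_{1,u},\dots,\mu_{d,u}$. The function $t\mapsto\operatorname{tr}\exp(\sqrt{-1}\sum t_iX_{i,u})$ is entire, and its modulus is at most $\exp(\sum|\operatorname{Im}t_i|\,\|X_i\|)$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution $W_u$ supported in a cube which does not depend on $u$. This is the construction of Anderson (1969).

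The Fourier transform is bounded by 1 on $\mathbb R^d$. So, uniformly in $u$, $|W_u(f)|$ is at most a constant times the $C^{d+1}$ norm of $f$ on a slightly larger cube. Clearly, *a j.s.d. exists if and only if $W_1\ge0$, and it then equals $W_1$.*

For a law with R-transform $R$, put $C(\theta)=\theta R(\theta)$. By Lagrange inversion, its $k$-th moment is

$$
\frac1{k+1}[\theta^k](1+C)^{k+1}=\sum_{j=0}^k\frac{B(k,j)}{(j+1)!},\qquad B(k,j)=\frac{k!}{(k-j)!}\,[\theta^k]\,C^{k-j}, \tag{3.1}
$$

where $[\theta^k]$ denotes the coefficient of $\theta^k$. Compression replaces $C(\theta)$ by $C(u\theta)/u$, and thus multiplies $B(k,j)$ by $u^j$. Using Lemma 2.2, we get

$$
K_u(x^k)=\sum_jB(k,j)\,e_{j+2}(u),\qquad \tau_u(x^k)=\sum_jB(k,j)\,e_{j+1}(u). \tag{3.2}
$$

The function $C$ of $\sum t_iX_{i,u}$ is $u^{-1}\sum C_i(ut_i\theta)$. Substitute this in (3.1), expand by the multinomial theorem, and compare the coefficients of $t_1^{k_1}\cdots t_d^{k_d}$ with those in $W_u((t\cdot x)^k)$. With $|j|=j_1+\dots+j_d$, the result is

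$$
u\,W_u(x_1^{k_1}\cdots x_d^{k_d})=\sum_{j_1,\dots,j_d}\ \prod_{i=1}^dB_i(k_i,j_i)\ e_{|j|+2}(u). \tag{3.3}
$$

For $d=2$ and $u=1$, an equivalent expansion occurs in Heinävaara (2026, Section 4). The following lemma sums it.

**Lemma 3.1.** For $f\in C^\infty(\mathbb R^d)$ and $0<u\le1$, let

$$
\Phi_f(u)=\int_{u_i>0,\ u_1+\dots+u_d=u}(K_{1,u_1}\otimes\dots\otimes K_{d,u_d})(f)\,du_1\cdots du_{d-1}.
$$

Then $W_u(f)$ is continuous in $u$, and

$$
\Phi_f(u)=\int_0^ue_{2d-2}(u-r)\,r\,W_r(f)\,dr . \tag{3.4}
$$

In particular, $W_1(f)=\Phi_f^{(2d-2)}(1)$, with derivatives taken from the left.

**Proof.** Let $f$ be a monomial. By (3.2) and (3.3), both sides of (3.4) equal $\sum_j\prod_iB_i(k_i,j_i)\,e_{|j|+2d}(u)$, and $W_u(f)$ is a polynomial in $u$. Polynomials are dense in $C^{d+1}$ of a cube, so the uniform bound on $W_u$ gives the general case. ∎

## 4. DERIVATION OF THE JOINT SPECTRAL DISTRIBUTION OF TWO MATRICES

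**Theorem 4.1.** For any compactly supported probability measures $\mu_1$ and $\mu_2$, we have, in the sense of distributions,

$$
W_1=\int_0^1\tau_{1,u}\otimes\tau_{2,1-u}\,du=\frac{\partial^2}{\partial x_1\partial x_2}\int_0^1T_{1,u}(x_1)\,T_{2,1-u}(x_2)\,du, \tag{4.1}
$$

$$
\mu_1\boxplus\mu_2=\int_0^1\tau_{1,u}*\tau_{2,1-u}\,du . \tag{4.2}
$$

If both laws are Markov–Krein transforms of probability measures, a j.s.d. exists. If one law has disconnected support and the other is not a point mass, no j.s.d. exists.

**Proof.** Since $e_{j_1+1}\star e_{j_2+1}=e_{j_1+j_2+2}$, formulas (3.2) and (3.3) show that the two sides of (4.1) have the same moments. Both have compact support, so they are equal. Taking images under $x_1+x_2$ gives (4.2). The assertion on existence follows from (4.1) and Lemma 2.2.

For the last assertion we use a second order perturbation, as in Heinävaara (2026, Section 3). We may assume that $\mu_1$ has disconnected support, and that $\mu_2$ has mean zero and variance $\sigma^2>0$. Suppose that the law of $(\xi_1,\xi_2)$ is a j.s.d. By freeness,

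$$
\operatorname{tr}(X_1^jX_2X_1^lX_2)=\sigma^2\operatorname{tr}X_1^j\operatorname{tr}X_1^l .
$$

Comparing the coefficients of $t^2$ in $E(\xi_1+t\xi_2)^k=\operatorname{tr}(X_1+tX_2)^k$, we obtain, for $f(x)=x^{k-1}$,

$$
E\{\xi_2^2f'(\xi_1)\}=\sigma^2\iint\frac{f(x)-f(x')}{x-x'}\,d\mu_1(x)\,d\mu_1(x').
$$

By approximation, this holds for all $f\in C^1$. Take $f$ nondecreasing and nonconstant, with $f'$ supported in a bounded gap of the support of $\mu_1$. The left side is zero and the right side is positive, a contradiction. ∎

By Lemma 2.2, $\tau_u$ is the rate at which the spectrum of a principal submatrix grows with its order. In the positive case, (4.1) is therefore a rule for drawing a pair. Choose $u$ uniformly in $(0,1)$, and then draw the two coordinates independently from these rates, at the complementary orders $u$ and $1-u$.

For F matrices with all $y_i\le1$, we write

$$
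v(x)=1-\sum_{i=1}^d\delta_i(x_i)^2,\qquad \Omega=\{x\in(0,\infty)^d:\ v(x)>0\}. \tag{4.3}
$$

In the coordinates $\delta_i$, the set $\Omega$ is the open unit ball. We abbreviate $\varepsilon_i(x_i)$ to $\varepsilon_i$, and write $\varphi'$ for the derivative of $\varphi$ in its first argument.

**Theorem 4.2.** The laws $F_{y_1,z_1}$ and $F_{y_2,z_2}$ have a j.s.d. if and only if $y_1\le1$ and $y_2\le1$. It is then concentrated on $\Omega$, where it has the positive density

$$
c_1(x_1)c_2(x_2)\int_0^{v(x)}\varphi'(r,\varepsilon_1)\,\varphi'(v(x)-r,\varepsilon_2)\,dr . \tag{4.4}
$$

In the Wishart case $z_1=z_2=0$, it is the law of

$$
\big(|1+\sqrt{y_1}\,\zeta_1|^2,\ |1+\sqrt{y_2}\,\zeta_2|^2\big), \tag{4.5}
$$

where $(\zeta_1,\zeta_2)$ has the density

$$
\operatorname{Re}\frac1{1+\sqrt{y_1}\,\zeta_1}\ \operatorname{Re}\frac1{1+\sqrt{y_2}\,\zeta_2} \tag{4.6}
$$

with respect to the uniform distribution on the unit sphere of $\mathbb C^2$.

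**Proof.** If $y>1$, then $h>1$ and $a>0$. So the atom of $F_{y,z}$ at zero is isolated, and necessity follows from Theorem 4.1.

Let $y\le1$. By Lemmas 2.2 and 2.3, for almost every $u$ the distribution $\tau_u$ has the density $c\,\varphi'(u-\delta^2,\varepsilon)$. By (2.5),

$$
\varphi'(r,\varepsilon)=\frac{1-2\varepsilon r}{2\sqrt{r(1-\varepsilon r)}}>0\qquad(0<r\le1-\delta^2).
$$

Substitution in (4.1) gives (4.4).

When $z=0$, the density of $K_u$ is $\{4x-(1+x-uy)^2\}_+^{1/2}/(2\pi xy)$. So the density of $\tau_u$, on its support, is

$$
\frac{1+x-uy}{2x}\cdot\frac1{\pi\sqrt{4x-(1+x-uy)^2}} .
$$

The second factor is the density of $x=|1+\sqrt{uy}\,e^{i\theta}|^2$ for uniform $\theta$. The first factor equals $\operatorname{Re}(1+\sqrt{uy}\,e^{i\theta})^{-1}$. Finally, $(\sqrt u\,e^{i\theta_1},\sqrt{1-u}\,e^{i\theta_2})$ is uniform on the sphere when $u,\theta_1,\theta_2$ are independent and uniform. This gives (4.5) and (4.6). ∎

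## 5. DERIVATION OF THE JOINT SPECTRAL DISTRIBUTION OF THREE OR MORE MATRICES

**Theorem 5.1.** Let $\mu_i=F_{y_i,z_i}$ for $i=1,\dots,d$, where $y_i\ge0$, $0\le z_i<1$ and $y_i+z_i>0$.

(a) For $d=3$, a j.s.d. exists if and only if all $y_i\le1$ and

$$
H(\varepsilon_1v,\varepsilon_2v,\varepsilon_3v)\ge0\quad\text{on }\Omega. \tag{5.1}
$$

It is then concentrated on $\Omega$, with density

$$
\frac\pi8\,c_1c_2c_3\,v^{-1/2}\,H(\varepsilon_1v,\varepsilon_2v,\varepsilon_3v).
$$

(b) For $d=3$, a j.s.d. exists if all $y_i\le y_*$, whatever the $z_i$. It does not exist if all $z_i=0$ and all $y_i>y_*$.

(c) For $d=4$, a j.s.d. exists if and only if all $y_i=0$. In the coordinates $\delta_i$ it is then concentrated on the unit sphere, with density $\prod_i2/\{1+(1-z_i)x_i\}$ relative to the uniform distribution.

(d) For $d\ge5$, no j.s.d. exists.

**Proof.** By Theorem 4.2, we may assume that all $y_i\le1$. Put $\tilde c(x)=\prod_i\Gamma(\frac32)c_i(x_i)$ and $v_u(x)=u-\sum\delta_i(x_i)^2$. By Lemma 2.3 and (2.7),

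$$
\Phi_f(u)=\int_{(0,\infty)^d}f(x)\,\tilde c(x)\sum_j\Big(\prod_ig_{j_i}\varepsilon_i^{j_i}\Big)e_{|j|+3d/2}(v_u(x))\,dx. \tag{5.2}
$$

Define

$$
\rho(u,x)=\tilde c(x)\sum_j\Big(\prod_ig_{j_i}\varepsilon_i^{j_i}\Big)e_{|j|+2-d/2}(v_u(x)). \tag{5.3}
$$

These series converge absolutely, since $|g_j|\le j!$ and $\varepsilon_iv_u<\frac12$. If $f$ has compact support in $\Omega$, we may differentiate (5.2) under the integral sign near $u=1$. By Lemma 3.1,

$$
W_1=\rho(1,x)\,dx\quad\text{on }\Omega. \tag{5.4}
$$

Let $x^0\in(0,\infty)^d$ be the boundary point of $\Omega$ at which $\delta_1=1$ and the other $\delta_i$ vanish.

*Proof of (d).* It is enough to take $d=5$. As $x\to x^0$ in $\Omega$,

$$
\rho(1,x)\sim\tilde c(x^0)\,v^{-3/2}/\Gamma(-\tfrac12),
$$

which is negative. So $W_1$ is not positive.

*Proof of (c).* For $d=4$ the term $j=0$ of (5.3) vanishes. As $x\to x^0$ in $\Omega$,

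$$
\rho(1,x)\to-\tfrac34\,\tilde c(x^0)\sum_i\varepsilon_i(x_i^0).
$$

This is negative unless all $y_i=0$.

Now let all $y_i=0$. Then $\varepsilon_i=0$, and (2.4) gives

$$
c_i=\frac1{\pi\sqrt{z_i}\,x_i^{3/2}},\qquad \delta_i'=\frac{1+(1-z_i)x_i}{4\sqrt{z_i}\,x_i^{3/2}} .
$$

Hence $f\tilde c\,dx=\pi^{-2}\tilde f(\delta)\,d\delta$, where $\tilde f$ is $f\prod_i2/\{1+(1-z_i)x_i\}$ expressed in the coordinates $\delta$. Let $\Xi$ be uniform on the unit sphere of $\mathbb R^4$. In polar coordinates with $r=|\delta|^2$, (5.2) becomes

$$
\Phi_f(u)=\int_0^ue_6(u-r)\,r\,E\tilde f(\sqrt r\,\Xi)\,dr .
$$

Comparison with (3.4) gives $W_1(f)=E\tilde f(\Xi)$, as required.

*Proof of (a).* For $d=3$ and $v_u>0$,

$$
\rho(u,x)=\tilde c\,(\pi v_u)^{-1/2}H(\varepsilon_1v_u,\varepsilon_2v_u,\varepsilon_3v_u).
$$

So (5.1) is necessary, by (5.4).

Conversely, suppose that (5.1) holds. By Lemma 2.4(a), $\rho(u,x)\ge0$ for all $u\le1$. For smooth $f\ge0$, (5.2), (5.3) and Tonelli's theorem give

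$$
\Phi_f(u)=\int_0^ue_4(u-r)\int f(x)\rho(r,x)\,dx\,dr .
$$

Comparison with (3.4) shows that, for almost every $u$,

$$
uW_u(f)=\int f(x)\rho(u,x)\,dx\ge0 . \tag{5.5}
$$

By continuity, $W_1(f)\ge0$. So a j.s.d. exists.

If $f$ has compact support in $(0,\infty)^3$, rescaling the coordinates $\delta$ by $\sqrt u$ shows that the integral in (5.5) is continuous at $u=1$. Thus $W_1$ has the density $\rho(1,x)$ on $(0,\infty)^3$. It has no mass elsewhere, because its marginals are concentrated on $(0,\infty)$.

*Proof of (b).* For $|\delta|<1$, the function $y/(1+\sqrt y\,\delta)$ is strictly increasing in $y\in[0,1]$. Given $x\in\Omega$, put $r_i=1+\sqrt{y_*}\,\delta_i(x_i)$. The numbers $s_i$ of Lemma 2.5 are then $y_*v/(4r_i)$.

If all $y_i\le y_*$, then (2.5) gives $\varepsilon_iv\le s_i$. So (5.1) follows from Lemmas 2.4(a) and 2.5.

If all $z_i=0$ and all $y_i>y_*$, then (2.5) gives $s_i<\varepsilon_iv<\frac12$. At the point where every $s_i$ equals $s_*$, the left side of (5.1) is negative by Lemma 2.4(a). ∎

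## 6. PAIRING OF THE EIGENVALUES

We now return to the finite matrices. Let $\lambda_1(A)\le\dots\le\lambda_p(A)$ denote the eigenvalues of $A$.

**Theorem 6.1.** Let $A_1,\dots,A_d$, $d\ge2$, be independent F matrices as in Section 1. If their limiting laws have a j.s.d., then for each $p$ there are nonrandom permutations $\pi_1,\dots,\pi_d$ of $\{1,\dots,p\}$ such that the matrices

$$
D_i=\operatorname{diag}\big(\lambda_{\pi_i(1)}(A_i),\dots,\lambda_{\pi_i(p)}(A_i)\big)
$$

satisfy, almost surely,

$$
\sup_{|t|\le1}\ \max_{k\le p}\Big|\lambda_k\Big(\sum t_iA_i\Big)-\lambda_k\Big(\sum t_iD_i\Big)\Big|\to0 . \tag{6.1}
$$

If there is no j.s.d., then there is no sequence of commuting symmetric matrices $D_1,\dots,D_d$ for which the e.d.f. of $\sum t_iD_i$ tends to $\nu_t$ for every $t$.

**Proof.** Suppose that such commuting matrices exist. The empirical distributions of their joint eigenvalues are tight, and every limit point is a j.s.d. This proves the last assertion.

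Now let $W$ be a j.s.d. Its support is connected. Indeed, for $d=2$ and $d=3$ it is the closure of $\Omega$, since the density is real analytic on $\Omega$ and not identically zero. For $d=4$ it is homeomorphic to a sphere. Hence the support of every $\nu_t$ is an interval.

We use the following fact. Suppose that the e.d.f.s of two sequences of symmetric $p\times p$ matrices tend to the same law, whose support is a compact interval, and that their extreme eigenvalues tend to the ends of this interval. Then the differences of their ordered eigenvalues tend to zero uniformly. This holds because the quantile functions are monotone and converge pointwise on $[0,1]$ to a continuous function.

Choose nonrandom points $x^{(1)},x^{(2)},\dots$ in the support of $W$ whose empirical distributions tend to $W$. Put $D_i^0=\operatorname{diag}(x_i^{(1)},\dots,x_i^{(p)})$. Let $\pi_i(k)$ be the rank of $x_i^{(k)}$ among these entries, with ties broken arbitrarily.

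The eigenvalues of $\sum t_iD_i^0$ lie in the support of $\nu_t$, and their e.d.f. tends to $\nu_t$. By Lemma 2.1 and the above fact, almost surely,

$$
\max_k\Big|\lambda_k\Big(\sum t_iA_i\Big)-\lambda_k\Big(\sum t_iD_i^0\Big)\Big|\to0
$$

for all rational $t$. The norms of all these matrices are almost surely bounded, so Weyl's inequality makes the convergence uniform on $|t|\le1$. Taking $t$ to be a coordinate vector gives $\|D_i-D_i^0\|\to0$, and (6.1) follows. ∎

**Corollary 6.1.** Let $U=S_1/m$ and $V=S_2/n$, with $0<y\le1$ and $0<z<1$. For each $p$ there is a nonrandom permutation $\pi$ such that, almost surely, the eigenvalues of $t_1U+t_2V$ and of $UV^{-1}$ are, up to order,

$$
t_1\lambda_k(U)+t_2\lambda_{\pi(k)}(V)+o(1)\qquad\text{and}\qquad\frac{\lambda_k(U)}{\lambda_{\pi(k)}(V)}+o(1),\qquad k=1,\dots,p,
$$

respectively. The errors are uniform in $k$ and in $|t|\le1$. Moreover, $F_{y,z}$ is the law of the ratio of the two coordinates in (4.5), with $(y_1,y_2)=(y,z)$. For $y>1$, no such pairing exists.

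**Proof.** The limiting laws of $U$ and $V$ are $F_{y,0}$ and $F_{z,0}$. So the assertions on linear combinations, including the last one, follow from Theorems 4.2 and 6.1, with $\pi=\pi_2\circ\pi_1^{-1}$.

Let $(\xi_1,\xi_2)$ be the vector (4.5). By Sylvester's law of inertia, the number of eigenvalues of $UV^{-1}$ below $x$ equals the number of negative eigenvalues of $U-xV$. The variable $\xi_1-x\xi_2$ has no atom. So division by $p$ and passage to the limit give

$$
F_{y,z}(x)=\Pr(\xi_1-x\xi_2<0)=\Pr(\xi_1/\xi_2<x).
$$

Therefore the eigenvalues of $D_1^0(D_2^0)^{-1}$ lie in $[a,b]$, and their e.d.f. tends to $F_{y,z}$. Apply the fact used in the preceding proof to this matrix and to $V^{-1/2}UV^{-1/2}$. Since $D_2^0\ge(1-\sqrt z)^2I_p$ and $\|D_i-D_i^0\|\to0$, we may replace $D_i^0$ by $D_i$. This completes the proof. ∎

The pairing does not come from approximate commutativity. By asymptotic freeness, the sum of the squares of the entries of $UV-VU$, divided by $p$, tends to $2yz>0$.

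## REFERENCES

Anderson, R. F. V. (1969). The Weyl functional calculus. *J. Funct. Anal.* **4**, 240–267.

Arizmendi, O. and Johnston, S. G. G. (2023). Free probability via entropic optimal transport. arXiv:2309.12196.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bai, Z. D., Yin, Y. Q. and Krishnaiah, P. R. (1984). On limiting empirical distribution function of the eigenvalues of a multivariate F matrix. Technical Report 84-42, Center for Multivariate Analysis, University of Pittsburgh.

Belinschi, S. T. and Bercovici, H. (2004). Atoms and regularity for measures in a partially defined free convolution semigroup. *Math. Z.* **248**, 665–674.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18**, 429–442.

Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* **49**. arXiv:1903.09592.

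Filev, V. G. and O'Connor, D. (2014). On the phase structure of commuting matrix models. arXiv:1402.2476.

Heinävaara, O. (2025). Tracial joint spectral measures. *Invent. Math.* **239**.

Heinävaara, O. (2026). Convolution comparison measures. arXiv:2602.10373.

Johnston, S. G. G. and McSwiggen, C. (2026). Empirical limits. arXiv:2612.38830.

Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* **181**, 35–83.

Motzkin, T. S. and Taussky, O. (1952). Pairs of matrices with property L. *Trans. Amer. Math. Soc.* **73**, 108–114.

Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Schwonnek, R. and Werner, R. F. (2018). Wigner distributions for n arbitrary observables. arXiv:1802.08342.

Shlyakhtenko, D. and Tao, T. (2022). Fractional free convolution powers. *Indiana Univ. Math. J.* **71**.

Silverstein, J. W. (1985). The limiting eigenvalue distribution of a multivariate F matrix. *SIAM J. Math. Anal.* **16**, 641–646.

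Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8**, 937–957.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1983). Limiting behavior of the eigenvalues of a multivariate F matrix. *J. Multivariate Anal.* **13**, 508–516.
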